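# Convex Maximization via the Frank-Wolfe Algorithm without Strong Convexity or Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Aktaş and Kroer proved that the iterates of the greedy Frank-Wolfe algorithm converge when the objective is strongly convex, its gradient is Lipschitz, and the Kurdyka-Łojasiewicz (KL) property holds. We show that for semialgebraic and other tame problems the first two assumptions can be weakened at the same time, and we determine by how much, up to absolute constants. Let the objective be uniformly convex of degree $2+\alpha$ with a $1/(1+\beta)$-Hölder gradient, and let the feasible set have dimension $d$. The iterates converge, whatever the KL exponent, if $\min\{\alpha,\beta\}$ is below a threshold of the form $(1+\max\{\alpha,\beta\})^{-\Theta(d)}$. Above a threshold of the same form they can diverge. For $\alpha=\beta$ the critical value has order $(\log d)/d$. We also give convergence rates, and applications to composite objectives and to difference-of-convex algorithms.

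## 1 Introduction

The subject of this paper is the problem

$$\max_x\ g(x)\quad\text{s.t.}\quad x\in\mathcal X, \tag{1}$$

under the following conditions.

**Assumption 1.1.**

1. The set $\mathcal X\subseteq\mathbb R^n$ is nonempty and compact, and $g$ is differentiable on an open convex set $U\supseteq\mathcal X$.
2. There are $\alpha,\beta\ge0$ and $\mu,L>0$ such that, for all $x,x'\in U$,
$$g(x')\ge g(x)+\langle\nabla g(x),x'-x\rangle+\mu\|x'-x\|^{2+\alpha},\qquad \|\nabla g(x')-\nabla g(x)\|\le L\|x'-x\|^{\frac1{1+\beta}}.$$
3. Both $g$ and $\mathcal X$ are *tame*, meaning definable in one polynomially bounded o-minimal structure.

Semialgebraic and globally subanalytic data are tame. The set $\mathcal X$ may be nonconvex. Throughout, we write

$$a=\min\{\alpha,\beta\},\qquad b=\max\{\alpha,\beta\},\qquad d=\dim\mathcal X .$$

The greedy Frank-Wolfe algorithm (GFW) moves from the current point to a maximizer over $\mathcal X$ of the linearization of $g$. Mangasarian [2] proved finite termination on polyhedra. Stationarity of limit points and bounds on the Frank-Wolfe gap are known in wide generality [3, 4, 5, 6]. Aktaş and Kroer [1] proved convergence of the whole sequence, with rates, for $\alpha=\beta=0$ under the KL property.

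GFW is an instance of the difference-of-convex algorithm (DCA), whose iterates are studied under Łojasiewicz inequalities in [7, 10, 11]. Primal-dual potential functions [8, 9] remove the need for a Lipschitz gradient when strong convexity is kept, and conjugation exchanges the two properties. The case $a=0$ is therefore within reach of known methods, and we claim no novelty for it. For Bregman methods, convergence is known for kernels with both properties [12] and for classes of separable kernels [13].

When $a>0$, the direct KL estimate of the length of the sequence works only for sufficiently small KL exponents, and tameness gives no such bound. On the negative side, Bolte, Combettes and Pauwels [14] constructed divergent Frank-Wolfe sequences for convex *minimization*.

Our main result is that GFW converges on every problem satisfying Assumption 1.1 with

$$\delta:=a\,(1+b)^{30(d+1)}\le\tfrac15 . \tag{2}$$

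Thus every Hölder exponent of the gradient, however small, allows some degree of convexity larger than two. Likewise, every degree of convexity allows some non-Lipschitz gradients. The admissible range depends only on $d$, and not on the degrees of the polynomials involved or on the KL exponent. Conversely, we construct semialgebraic problems on which GFW diverges whenever $\alpha,\beta$ are rational and

$$\min\{a,2\}\,(1+b/6)^{d-3}\ge6 . \tag{3}$$

Since $1+b/6\ge(1+b)^{1/6}$, the two conditions have the same form.

The convergence proof combines Kurdyka's talweg argument [15], Lipschitz stratifications [20, 21, 22], and Young's inequality for Riemann-Stieltjes sums [16]. Stratifications have also been used to control subgradient sequences in [17, 18].

Section 2 recalls the algorithm and these tools. Section 3 contains the main results, and Section 4 gives applications. The divergent examples are built in Appendix A.

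The letters $c$ and $C$ denote positive constants that depend only on the data and may change between occurrences.

## 2 Review of Existing Results

### 2.1 Greedy Frank-Wolfe

We state the algorithm with subgradients, since Section 4 allows nonsmooth terms.

**Algorithm 1 (GFW).** Given $x_0\in\mathcal X$, for $k=0,1,2,\dots$ choose

$$y_k\in\partial g(x_k),\qquad x_{k+1}\in\arg\max\{\langle y_k,x\rangle:x\in\mathcal X\}.$$

Let $G=\{(x,y):x\in\mathcal X,\ y\in\partial g(x)\}$, which is compact, and let $z_k=(x_k,y_k)$. For $z=(x,y)$ and $z'=(x',y')$ in $G$, the Frank-Wolfe gap and the Bregman distance are

$$\gamma(z)=\max_{u\in\mathcal X}\langle y,u-x\rangle,\qquad D(z',z)=g(x')-g(x)-\langle y,x'-x\rangle .$$

Both are nonnegative, and

$$g(x_{k+1})-g(x_k)=\gamma(z_k)+D(z_{k+1},z_k). \tag{4}$$

Hence $g(x_k)$ increases to a limit $g_\infty$. We put $E_k=g_\infty-g(x_k)$.

**Theorem 2.1** (Aktaş and Kroer [1]). *Let $g$ be strongly convex with a Lipschitz gradient, let $\mathcal X$ be compact, and let $F=-g+\mathcal I_{\mathcal X}$ have the KL property. Then $x_k$ converges to a critical point of $F$. If the KL exponent is $\theta$, the convergence is finite for $\theta=0$, linear for $\theta\in(0,1/2]$, and of order $k^{-(1-\theta)/(2\theta-1)}$ for $\theta\in(1/2,1)$.*

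### 2.2 Tame Sets and Lipschitz Stratifications

We use the standard properties of tame sets and maps [19]: closure under first-order definitions, definable choice, monotonicity, $C^2$ cell decomposition, and $\dim(\overline S\setminus S)<\dim S$ for nonempty $S$. A tame function of $t>0$ either vanishes near $0$ or is asymptotic to a nonzero multiple of a power of $t$. We set $\dim\emptyset=-1$ and $\operatorname{dist}(\cdot,\emptyset)=1$.

Lipschitz stratifications were introduced by Mostowski [20]. The next statement combines their existence with their extension property. It is due to Parusiński [21] for subanalytic sets and to Nguyen and Valette [22] for tame sets.

**Theorem 2.2.** *Let $Z\subseteq G$ be compact tame sets. There are closed tame sets $\emptyset=G^{-1}\subseteq G^0\subseteq\dots\subseteq G^{\dim G}=G$ with the following properties. Each $G^j\setminus G^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. The set $Z$ is a union of strata, that is, of connected components of these manifolds. If $G^{j-1}\subseteq W\subseteq G^j$, then every vector field on $W$ that is tangent to the strata, $L$-Lipschitz and bounded by $K$ extends to a $C(K+L)$-Lipschitz field on $G$ that is tangent to the strata.*

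We use this as follows. Let $\operatorname{diam}G\le1$, $\Gamma=G^j\setminus G^{j-1}$, $z\in\Gamma$ and $v\in T_z\Gamma$. Prescribing the value $0$ on $G^{j-1}$ and $v$ at $z$ gives a field $\xi$ tangent to the strata with

$$\xi(z)=v,\qquad \operatorname{Lip}\xi\le C\|v\|/\operatorname{dist}(z,G^{j-1}). \tag{5}$$

Extend $\xi$ to the ambient space with the same Lipschitz constant. By Nagumo's invariance theorem, its flow preserves $G$ in both time directions. By Grönwall's inequality, the flow line from any point $\tilde z$ satisfies

$$\tilde z(s)=\tilde z+s\,\xi(\tilde z)+O\big(s^2\|\xi(\tilde z)\|\operatorname{Lip}\xi\big)\qquad\text{when } |s|\operatorname{Lip}\xi\le C. \tag{6}$$

**Theorem 2.3** (Kurdyka and Parusiński [23]). *Every tame set is a finite union of tame sets $Y$ such that any $z,z'\in Y$ are joined by a path in $Y$ of length at most $C\|z'-z\|$.*

### 2.3 Young's Inequality

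**Lemma 2.4** (Young [16]). *Let $\omega_k\ge0$, $\omega(i,l)=\sum_{i\le k<l}\omega_k$ and $\sigma>1$. Suppose that vectors $u_k,x_k$ satisfy $\|u_k-u_i\|\,\|x_l-x_k\|\le A\,\omega(i,l)^\sigma$ for all $0\le i<k<l\le N$. Then*

$$\Big|\sum_{k<N}\langle u_k,x_{k+1}-x_k\rangle-\langle u_0,x_N-x_0\rangle\Big|\le C_\sigma A\,\omega(0,N)^\sigma .$$

*Proof.* Delete the interior indices one at a time. When $r$ of them remain, some index $k$ has neighbours $i,l$ with $\omega(i,l)\le2\omega(0,N)/r$. Deleting it changes the sum by $\langle u_k-u_i,x_l-x_k\rangle$. The claim follows with $C_\sigma=\sum_{r\ge1}(2/r)^\sigma$. ∎

## 3 Global Convergence of GFW under Hölder Conditions

A *chain* is a finite sequence $z_0,\dots,z_N$ in $G$, and a *subchain* consists of consecutive terms. The *cost* of a chain is

$$\omega=\sum_{k<N}\sqrt{D(z_{k+1},z_k)} .$$

We first show that the tails of a GFW sequence have small cost. We then show that, under (2), every chain of small cost has nearby endpoints. The second step is the main difficulty, because $N$ steps of size $1/N$ are a priori only known to cost $cN^{-a/2}$.

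### 3.1 The Cost of a GFW Sequence

**Lemma 3.1.** *Let $\mathcal X$ be compact and tame, and let $g$ be convex and tame on an open convex set containing $\mathcal X$. There is $\theta\in[1/2,1)$ such that, for all large $k$,*

$$E_k-E_{k+1}\ge cE_k^{2\theta}. \tag{7}$$

*For any such $\theta$ and all large $k$, we have $\sum_{i\ge k}\sqrt{D(z_{i+1},z_i)}\le CE_k^{1-\theta}$.*

*Proof.* Both claims are clear if some $E_k$ is zero. Otherwise the compact set $\{z\in G:g(x)=g_\infty-t\}$ is nonempty for arbitrarily small $t>0$, and so, by tameness, for all small $t>0$. Choose a tame minimizer $z(t)=(x(t),y(t))$ of $\gamma$ on this set.

Near $0$ the coordinates of $z(t)$ are $C^1$, monotone and bounded. Hence $\|\dot z\|$ is integrable, and $\|\dot z(t)\|\le Ct^{-\theta}$ for some $\theta\in[1/2,1)$. The function $u\mapsto g(x(u))-\langle y(t),x(u)\rangle$ is minimal at $u=t$, so $\langle y(t),\dot x(t)\rangle=-1$. For $0<s\le t/2$ it follows that

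$$\gamma(z(t))\ge\langle y(t),x(t-s)-x(t)\rangle=s-\int_{t-s}^t\langle y(t)-y(u),\dot x(u)\rangle\,du\ge s-Cs^2t^{-2\theta}.$$

Taking $s$ to be a small multiple of $t^{2\theta}$ gives $\gamma(z(t))\ge ct^{2\theta}$. With (4), this proves (7). Finally, (4), (7) and concavity give

$$\sqrt{D(z_{k+1},z_k)}\le\sqrt{E_k-E_{k+1}}\le C\,\frac{E_k-E_{k+1}}{E_k^\theta}\le C\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big),$$

and the right side telescopes. ∎

### 3.2 Chains of Small Cost

Assumption 1.1 implies

$$D(z',z)\ge c\big(\|x'-x\|^{2+\alpha}+\|y'-y\|^{2+\beta}\big)\qquad(z,z'\in G). \tag{8}$$

To obtain the second term, evaluate the nonnegative function $g(\cdot)-g(x)-\langle y,\cdot-x\rangle$ at distance $s$ from $x'$ in the direction $y-y'$. This gives $0\le D(z',z)-s\|y'-y\|+Ls^{1+1/(1+\beta)}$. Now take $s$ to be a small multiple of $\|y'-y\|^{1+\beta}$.

In this subsection we use only that $G$ is a compact tame set of dimension $d$, carrying a function $g$ for which (8) holds. This setting is symmetric: exchanging $x$ with $y$ and replacing $g$ by $\langle x,y\rangle-g$ reverses the arguments of $D$. Replacing $(z,g)$ by $(z/R,g/R^2)$ for large $R$, we may also assume $\operatorname{diam}G\le1$.

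In the next two lemmas we assume $0<\alpha\le\min\{\beta,1/5\}$ and put $\alpha_0=\alpha(1+6\beta)$. For $v=(v_x,v_y)$ let $Q(v)=\langle v_x,v_y\rangle$. Then

$$D(z',z)+D(z,z')=Q(z'-z),\qquad \|z'-z\|^{1+\beta}\le C\|x'-x\|. \tag{9}$$

The second relation follows from the first and (8).

The first lemma builds vector fields that bound motion along a stratum in terms of cost.

**Lemma 3.2.** *Let $Z\subseteq G$ be compact and tame with $\dim Z\le j$, where $0\le j\le d$. There are a compact tame set $Z'\subseteq G$ with $\dim Z'\le j-1$, sets $Y_1,\dots,Y_J\subseteq G$ covering $Z\setminus Z'$, and $c_0\in(0,1]$ with the following property.*

*Let $\bar z,\bar z'$ lie in the same $Y_i$, let $0<w\le\operatorname{dist}(\bar z,Z')$, and suppose that $\bar z'$ lies in the ball $B$ with centre $\bar z$ and radius $c_0w^{1+12\beta}$. Then there is a field $\xi=(\xi_x,\xi_y)$ such that*

1. $\|\xi(\bar z)\|\le Cw^{-4\beta}$ *and* $\operatorname{Lip}\xi\le Cw^{-1-4\beta}$;
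2. $\langle\xi_y(\bar z),\bar x'-\bar x\rangle\ge\frac12\|\bar x'-\bar x\|$;
3. $|\langle\xi_y(z),x'-x\rangle|\le Cw^{-\alpha_0}\sqrt{D(z',z)}$ *for all* $z,z'\in G\cap B$.

*Proof.* If $\bar z=\bar z'$, take $\xi=0$. This settles $j=0$, with $Z'=\emptyset$ and singletons $Y_i$. For $j\ge1$, apply Theorem 2.2 and put $\Gamma=G^j\setminus G^{j-1}$. Note that $Z\subseteq G^j$.

*Step 1: an infinitesimal form of (8).* Let $z\in\Gamma$, let $v\in T_z\Gamma$ be a unit vector, and let $0<w\le\operatorname{dist}(z,G^{j-1})$. By (5) and (6), $G$ contains a curve $z(s)=z+sv+O(s^2/w)$ for $0\le s\le w$. Thus

$$0\le Q(z(s)-z)=s^2Q(v)+O(s^3/w),$$

and in particular $Q(v)\ge0$. Let $Q(v)<q\le1$ and take $s=qw$. Then $Q(z(s)-z)\le Cqs^2$ and $\|x(s)-x\|\ge s(\|v_x\|-Cq)$. If $\|v_x\|\ge2Cq$, then (8) and (9) give $\|v_x\|^{2+\alpha}\le Cq^{1-\alpha}w^{-\alpha}$. In the other case this bound is immediate. Letting $q\downarrow Q(v)$ yields

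$$\|v_x\|^{2+\alpha}\le C\,Q(v)^{1-\alpha}w^{-\alpha}. \tag{10}$$

*Step 2: a lower bound for $Q$.* Let $K(z)$ be the minimum of $Q$ on the unit sphere of $T_z\Gamma$, and let $v(z)$ be a tame choice of minimizer. Partition $\Gamma$ into finitely many tame $C^2$ cells such that, on each $j$-dimensional cell:

- $K$ and $v$ are $C^1$;
- any two values of $v$ differ by at most $1/2$;
- the derivative of $K$ along $v$ has constant sign.

Replacing $v$ by $-v$ on some cells, we may assume that this derivative is nonpositive. Let $Z'$ be the closure of the union of $G^{j-1}$, the cells of lower dimension, and the frontiers of the $j$-dimensional cells. Then $\dim Z'\le j-1$.

Let $z\in\Gamma$ and $0<w\le\operatorname{dist}(z,Z')$. The integral curve of $v$ from $z$ exists for time $w/2$ and stays at distance at least $w/2$ from $Z'$. Its endpoints are at least $w/4$ apart, so by (9) their $x$-components are at least $cw^{1+\beta}$ apart. Since $K$ does not increase along the curve, integrating the bound (10) on $\|v_x\|$ gives

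$$w^{\beta(2+\alpha)}\le CK(z)^{1-\alpha}w^{-\alpha}.$$

Our restriction on $\alpha$ gives $(\alpha+\beta(2+\alpha))/(1-\alpha)\le4\beta$. Therefore, for all $v\in T_z\Gamma$,

$$Q(v)\ge cw^{4\beta}\|v\|^2,\qquad \|v_x\|^2\le Cw^{-\alpha_0}Q(v). \tag{11}$$

The second inequality follows from (10), because the first gives $Q(v)^{1-\alpha}\le CQ(v)^{1+\alpha/2}w^{-6\alpha\beta}$ for unit $v$.

*Step 3: the field.* Let $Y_1,\dots,Y_J$ be the pieces of $\Gamma\setminus Z'$ given by Theorem 2.3. Take $\bar z\ne\bar z'$ and $w$ as in the statement, and put $\ell=\|\bar z'-\bar z\|$.

For small $c_0$, the two points are joined by a path in $\Gamma$ of length at most $C\ell\le w/2$. By (5), each unit tangent vector of this path is within $C\ell/w$ of $T_{\bar z}\Gamma$. Hence

$$\bar z'-\bar z=u+r,\qquad u\in T_{\bar z}\Gamma,\qquad\|r\|\le C\ell^2/w\le Cc_0w^{12\beta}\ell .$$

By (11), $\|u_x\|\ge Q(u)/\|u\|\ge cw^{4\beta}\|u\|$. Thus $\|\bar x'-\bar x\|\ge cw^{4\beta}\ell$ for small $c_0$.

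By (9), $0\le D(z',z)\le\|z'-z\|^2$, so $g$ has differential $\langle y,dx\rangle$ on the $C^2$ manifold $\Gamma\setminus Z'$. This form is therefore closed, which means that $(v,v')\mapsto\langle v_y,v'_x\rangle$ is symmetric on $T_{\bar z}\Gamma$. It is positive definite by (11). With $e=(\bar x'-\bar x)/\|\bar x'-\bar x\|$, there is thus $\zeta\in T_{\bar z}\Gamma$ such that

$$\langle\zeta_y,v_x\rangle=\langle e,v_x\rangle\qquad\text{for all }v\in T_{\bar z}\Gamma .$$

Taking $v=\zeta$ gives $Q(\zeta)\le\|\zeta_x\|$. By (11), $\|\zeta\|\le Cw^{-4\beta}$ and $Q(\zeta)\le Cw^{-\alpha_0}$.

Let $\xi$ be the field (5) with $\xi(\bar z)=\zeta$. It satisfies item 1. Item 2 holds for small $c_0$, since

$$\langle\zeta_y,\bar x'-\bar x\rangle\ge\|\bar x'-\bar x\|-(1+\|\zeta\|)\|r\|\ge\|\bar x'-\bar x\|-Cc_0w^{8\beta}\ell .$$

*Step 4: item 3.* Let $z\ne z'$ lie in $G\cap B$. By item 1, $\|\xi(z)-\zeta\|\le Cw^{8\beta}$. Hence $\|\xi(z)\|\le Cw^{-4\beta}$ and $Q(\xi(z))\le Cw^{-\alpha_0}$.

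Let $z(s)\in G$ be the flow line of $\xi$ from $z$, and take $s=\pm\sqrt{D(z',z)}$. Then $|s|\le\|z'-z\|\le2w^{1+12\beta}$, so (6) gives

$$z(s)-z=s\xi(z)+O(s^2w^{-1-8\beta}),\qquad Q(z(s)-z)\le Cs^2w^{-\alpha_0}.$$

The three-point identity for $D$ yields

$$\langle y(s)-y,x'-x\rangle=D(z',z)+D(z,z(s))-D(z',z(s))\le s^2+Q(z(s)-z).$$

Since $\|x'-x\|\le2w^{1+12\beta}$, we obtain $s\langle\xi_y(z),x'-x\rangle\le Cs^2w^{-\alpha_0}$ for both signs of $s$. ∎

We now argue by descending induction on the dimension of an exceptional set. A chain *avoids* $Z$ if its diameter is at most its distance from $Z$. Consider the following statement.

> $\mathrm P(j,p)$: there is a compact tame $Z\subseteq G$ with $\dim Z\le j$ such that $\|x_N-x_0\|^p\le C\omega$ for every chain that avoids $Z$.

Put $\nu=16\beta(1+\beta)$ and $\Lambda=(1+\beta)(1+4\beta+\nu)$.

**Lemma 3.3.** *Let $0\le j\le d$, $p_0\ge1+\alpha_0$ and $p=1+\Lambda(p_0-1)$. If $p\le1+\frac1{5(1+\beta)}$, then $\mathrm P(j,p_0)$ implies $\mathrm P(j-1,p)$.*

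*Proof.* Take $Z$ from $\mathrm P(j,p_0)$, and take $Z',Y_1,\dots,Y_J$ from Lemma 3.2. Consider a nonconstant chain that avoids $Z'$. Write $\omega(i,l)$ for the cost of its subchain from $z_i$ to $z_l$. Let $M$ be the least number such that

$$\|x_l-x_i\|^p\le M\omega(i,l)\qquad\text{for all }i<l. \tag{12}$$

We must bound $M$ independently of the chain. Passing to a subchain, we may assume that $\rho:=\|x_N-x_0\|\in(0,1]$ satisfies $\rho^p=M\omega$. Every point of the chain is at distance at least $\rho$ from $Z'$.

Let $\eta>0$ be a small constant, to be fixed independently of the chain, and set

$$\lambda=\eta\rho^\nu,\qquad R=\eta\lambda\rho^{1+4\beta},\qquad h=\eta R^{1+\beta}=\eta^{3+2\beta}\rho^\Lambda .$$

Below, only the constants written $C_\eta$ depend on $\eta$. By (9), for small $\eta$, points of $G$ with $\|x'-x\|\le4h$ satisfy $\|z'-z\|\le R/2$.

*Step 1: if $M$ is large, the chain is often close to $Z$.* Let $f_k=\langle x_N-x_0,x_k-x_0\rangle/\rho$, so that $f_0=0$ and $f_N=\rho$. Starting from index $0$, cut off consecutive blocks, ending each block as soon as $f$ has gained at least $h$. The completed blocks have total gain at least $\rho-h\ge\rho/2$.

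Call a block *expensive* if it contains a step with $\|x_{k+1}-x_k\|>h$, or if it starts at distance greater than $R$ from $Z$. We claim that an expensive block with gain $H$ costs at least $ch^{p_0-1}H$.

- Suppose its largest $x$-step has size $s>h$. Then $H\le2s$, and by (8) that step costs at least $cs^{1+\alpha/2}\ge ch^{p_0-1}H$.
- Otherwise $H\le2h$, and the block starts farther than $R$ from $Z$. Stop it when $x$ first reaches distance at least $h$ from its initial value. The resulting subchain has diameter at most $R/2$, so it avoids $Z$. By $\mathrm P(j,p_0)$ it costs at least $ch^{p_0}$.

The expensive blocks thus have total gain at most $Ch^{1-p_0}\rho^p/M=C_\eta\rho/M$. If this exceeds $\rho/4$, then $M\le4C_\eta$ and we are done. So assume it does not. The other blocks gain at most $2h$ each, and hence there are at least $\rho/(8h)$ of them. Each starts within $R$ of a point of $Z$, and that point is at distance at least $w:=\rho/2$ from $Z'$.

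*Step 2: a cheap subchain with both ends near one piece.* At least $\rho/(8hJ)$ of these starting points are within $R$ of the same piece $Y$. List them in order and select every $\lceil\lambda\rho/h\rceil$-th one. Since $h\le\lambda\rho$ and $\lambda\le\eta$ is small, the selected points delimit at least $1/(32J\lambda)$ subchains with no steps in common. One of them, say $z_i,\dots,z_l$, has cost $\omega'$ with

$$M\omega'\le C\lambda\rho^p,\qquad \lambda\rho\le\|x_l-x_i\|\le\rho . \tag{13}$$

The last inequality comes from (12). Choose $\bar z,\bar z'\in Y$ within $R$ of $z_i,z_l$, respectively.

By (9), (12) and (13), the diameter of this subchain is at most

$$C(\lambda\rho^p)^{\frac1{p(1+\beta)}}\le C\eta^{\frac1{p(1+\beta)}}\rho^{1+12\beta}.$$

Here we used $\nu/p\ge13\beta+12\beta^2$, which holds because $p\le6/5$. Also $R\le\eta^2\rho^{1+12\beta}$. For small $\eta$, the subchain and $\bar z'$ therefore lie in the ball $B$ of Lemma 3.2. Let $\xi$ be the field given by that lemma.

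*Step 3: comparison of two estimates.* We have $\|\bar x'-\bar x\|\ge\lambda\rho-2R\ge\lambda\rho/2$. Items 1 and 2 of Lemma 3.2, together with (13), give

$$\langle\xi_y(z_i),x_l-x_i\rangle\ge\tfrac14\lambda\rho-CR\rho^{-4\beta}=\big(\tfrac14-C\eta\big)\lambda\rho . \tag{14}$$

For an upper bound, put $\sigma=\frac1p\big(1+\frac1{1+\beta}\big)$. The bound on $p$ implies $\sigma-1\ge\frac1{2(1+\beta)}$. By (9) and (12), Lemma 2.4 applies to the subchain with $u_k=\xi_y(z_k)$ and $A=C\rho^{-1-4\beta}M^\sigma$. Bounding each term of the sum by item 3, and then using (13), we get

$$\begin{aligned}\langle\xi_y(z_i),x_l-x_i\rangle&\le C\rho^{-\alpha_0}\omega'+C\rho^{-1-4\beta}(M\omega')^\sigma\\&\le C\lambda\rho\Big(\frac{\rho^{\,p-1-\alpha_0}}{M}+\eta^{\sigma-1}\rho^{\,\nu(\sigma-1)+p\sigma-2-4\beta}\Big).\end{aligned}$$

Both exponents of $\rho$ in the parentheses are nonnegative, because $p-1\ge\alpha_0$, $\nu(\sigma-1)\ge8\beta$ and $p\sigma-2\ge-\beta$. Comparison with (14) gives

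$$\tfrac14\le C\big(\eta+\eta^{\sigma-1}+1/M\big).$$

Fixing $\eta$ small enough bounds $M$. ∎

**Proposition 3.4.** *Assume (2) and (8). Define*

$$\kappa=\frac1{1+\delta}\quad\text{if }\alpha\le\beta,\qquad\kappa=\frac1{(1+\delta)(1+\alpha)}\quad\text{if }\alpha>\beta .$$

*Then every chain in $G$ satisfies $\|x_N-x_0\|\le C\omega^\kappa$, with $C$ independent of the chain and of $N$.*

*Proof.* Suppose first that $\alpha\le\beta$. For $\alpha=0$, use (8) and the triangle inequality. For $\alpha>0$, condition (2) gives $\alpha\le1/5$. The statement $\mathrm P(d,1+\alpha_0)$ holds with $Z=G$, since only constant chains avoid $G$. Moreover $\Lambda\le(1+\beta)^{21}$ and $\alpha_0\le\alpha(1+\beta)^6$, so

$$\alpha_0\Lambda^{d+1}\le\frac{\delta}{1+\beta}\le\frac1{5(1+\beta)} .$$

We may therefore apply Lemma 3.3 a total of $d+1$ times. This gives $\mathrm P(-1,p)$ for some $p\le1+\delta$. Every chain avoids the empty set, so $\|x_N-x_0\|^{1+\delta}\le C\omega$.

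If $\alpha>\beta$, exchange $x$ and $y$ and reverse the chain. The first case gives $\|y_N-y_0\|^{1+\delta}\le C\omega$, and the exchanged form of (9) gives $\|x_N-x_0\|^{1+\alpha}\le C\|y_N-y_0\|$. ∎

### 3.3 Convergence, Rates and Sharpness

**Theorem 3.5** (Global convergence of GFW). *Suppose that Assumption 1.1 and condition (2) hold. Then every GFW sequence converges to a point $x^*\in\mathcal X$ satisfying*

$$\langle\nabla g(x^*),x-x^*\rangle\le0\qquad\text{for all }x\in\mathcal X .$$

*Proof.* Apply Proposition 3.4 to $z_k,\dots,z_l$, and bound the cost by Lemma 3.1. For large $k$ and all $l>k$,

$$\|x_l-x_k\|\le CE_k^{\kappa(1-\theta)}. \tag{15}$$

Since $E_k\to0$, the sequence is Cauchy. By (4), $\gamma(z_k)\to0$. Continuity of $\gamma$ and $\nabla g$ gives the stationarity of the limit. ∎

**Theorem 3.6** (Convergence rate of GFW). *In the setting of Theorem 3.5, let $\theta\in[1/2,1)$ be any exponent satisfying (7), and let $\kappa$ be as in Proposition 3.4.*

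1. *If $\theta=1/2$, then $\|x_k-x^*\|\le C\tau^k$ for some $\tau\in(0,1)$.*
2. *If $\theta>1/2$, then $\|x_k-x^*\|\le Ck^{-\kappa(1-\theta)/(2\theta-1)}$.*

*Proof.* If some $E_k$ vanishes, the sequence is eventually constant by (15). Otherwise, for $\theta=1/2$, (7) gives geometric decay of $E_k$. For $\theta>1/2$, (7) and convexity give $E_{k+1}^{1-2\theta}-E_k^{1-2\theta}\ge c$, so $E_k\le Ck^{-1/(2\theta-1)}$. In both cases let $l\to\infty$ in (15). ∎

For $\alpha=\beta=0$ we have $\kappa=1$. In that case a KL exponent $\theta\ge1/2$ of $F$ gives $E_k-E_{k+1}\ge cE_{k+1}^{2\theta}$ by the descent estimates of [1]. This implies (7), as one sees by separating the cases $E_{k+1}\ge E_k/2$ and $E_{k+1}<E_k/2$. For tame data, Theorem 3.6 thus contains the linear and sublinear rates of Theorem 2.1. Tameness is stronger than the KL property, but it holds in all three applications of [1].

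The next result, proved in Appendix A, shows that a condition of the form (2) is needed.

**Theorem 3.7** (Divergence above the threshold). *Let $\alpha,\beta>0$ be rational, and let $d$ be an integer satisfying (3). There are $n=O(d)$, a compact semialgebraic set $\mathcal X\subseteq\mathbb R^n$ of dimension at most $d$, a semialgebraic function $g:\mathbb R^n\to\mathbb R$, and a point $x_0\in\mathcal X$ with the following properties. Assumption 1.1 holds on every open ball containing $\mathcal X$, and every GFW sequence starting at $x_0$ diverges.*

For example, take $\alpha=\beta\sim t(\log d)/d$ with $t>0$ fixed and $d$ large. If $t<1/30$, GFW converges on all problems satisfying Assumption 1.1. If $t>6$, it diverges on some of them.

## 4 Applications

### 4.1 Composite Objectives

Lemma 3.1 needs only convexity and tameness, and adding a convex term increases the Bregman distance. It is therefore enough for some summands of the objective to satisfy our hypotheses.

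**Proposition 4.1.** *Let $\mathcal X$ be compact and tame, and let*

$$g(x)=g_0(x)+\sum_{i=1}^m g_i(A_ix),$$

*where $g_0$ is convex and tame on an open convex set containing $\mathcal X$, and may be nonsmooth. Suppose that each pair $(g_i,A_i\mathcal X)$ satisfies Assumption 1.1 and (2), with its own exponents and with dimension $\dim A_i\mathcal X$. Then each $A_ix_k$ converges along every GFW sequence. If $\bigcap_i\ker A_i=\{0\}$, then $x_k$ converges to a point $x^*$ that maximizes $\langle y^*,\cdot\rangle$ over $\mathcal X$ for some $y^*\in\partial g(x^*)$.*

*Proof.* By the sum rule, $D(z_{k+1},z_k)$ is at least the Bregman distance of $g_i$ from $A_ix_k$ to $A_ix_{k+1}$. Lemma 3.1 for $g$ and Proposition 3.4 for $g_i$ show that $A_ix_k$ is Cauchy. For the last claim, take a cluster point $y^*$ of $y_k$ and use $\gamma(z_k)\to0$. ∎

For objectives made of small blocks, the admissible exponents thus depend on the block sizes and not on $n$.

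### 4.2 Difference-of-Convex and Bregman Algorithms

Let $P$ be proper, lower semicontinuous and tame, and let $g:\mathbb R^n\to\mathbb R$ be convex and tame. The DCA for minimizing $P-g$ is

$$y_k\in\partial g(x_k),\qquad x_{k+1}\in\arg\min_x\{P(x)-\langle y_k,x\rangle\}. \tag{16}$$

**Proposition 4.2.** *Suppose that $g-g_1$ is convex for some tame differentiable $g_1$ that satisfies item 2 of Assumption 1.1 on every ball, with exponents obeying (2) for $d=n$. Then every bounded sequence generated by (16) converges.*

*Proof.* We use the epigraph reformulation of [5]. For $k\ge1$ the values $P(x_k)-g(x_k)$ are finite and nonincreasing. Hence $\|x_k\|\le R$ and $P(x_k)\le R$ for some $R$. The points $(x_k,P(x_k))$ form a GFW sequence for the objective $g(x)-r$ on the compact tame set $\{(x,r):\|x\|\le R,\ P(x)\le r\le R\}$. Apply Proposition 4.1 with $A_1(x,r)=x$. ∎

In particular, consider the Bregman proximal gradient method [12] for a tame problem $\min f+h$, with a kernel $\phi$ defined on $\mathbb R^n$. Suppose that $L\phi-f$ is convex and that the step size satisfies $0<s<1/L$. This method is (16) with

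$$P=\phi+sh,\qquad g=(1-sL)\phi+s(L\phi-f).$$

Its bounded sequences therefore converge whenever $\phi$ meets the conditions placed on $g_1$. The kernel need not be strongly convex or have a locally Lipschitz gradient.

## 5 Conclusion

On tame problems, GFW converges for a range of convexity and smoothness exponents that contains a neighbourhood of both half-axes $\alpha=0$ and $\beta=0$. The examples show that this neighbourhood must shrink with the dimension at the rate we obtained, up to the constants in (2) and (3), which we have not optimized. We do not know the exact boundary, or whether the iterates always have finite length under (2).

## Appendix A. Divergence above the Threshold

We prescribe the Bregman distances on $\mathcal X$ and then extend the objective to $\mathbb R^n$. The extension uses the proximal average [24]. For finite convex functions $g_1,g_2$ and $\mathsf q=\frac12\|\cdot\|^2$, this is

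$$g=\big(\tfrac12(g_1+\mathsf q)^*+\tfrac12(g_2+\mathsf q)^*\big)^*-\mathsf q .$$

It is a finite convex function, and $\operatorname{prox}_g=\frac12(\operatorname{prox}_{g_1}+\operatorname{prox}_{g_2})$.

**Lemma A.1.** *Let $\alpha,\beta\ge0$ be rational and $\mu>0$. Let $(x_u,y_u,g_u)$ be a compact semialgebraic family such that, for all $u,u'$,*

$$g_{u'}-g_u-\langle y_u,x_{u'}-x_u\rangle\ge\mu\big(\|x_{u'}-x_u\|^{2+\alpha}+\|y_{u'}-y_u\|^{2+\beta}\big).$$

*Then some differentiable semialgebraic $g:\mathbb R^n\to\mathbb R$ satisfies item 2 of Assumption 1.1 on every ball and has $\nabla g(x_u)=y_u$ for all $u$.*

*Proof.* Define $g_1$ and the conjugate of $g_2$ by

$$g_1(x)=\max_u\{g_u+\langle y_u,x-x_u\rangle+\mu\|x-x_u\|^{2+\alpha}\},$$
$$g_2^*(y)=\max_u\{\langle x_u,y\rangle-g_u+\mu\|y-y_u\|^{2+\beta}\}.$$

Both $g_1$ and $g_2$ are finite, convex and semialgebraic. At $x_u$ and $y_u$, respectively, the maxima are attained by the index $u$. Hence $y_u\in\partial g_i(x_u)$, that is, $\operatorname{prox}_{g_i}(x_u+y_u)=x_u$ for $i=1,2$. The proximal average $g$ is semialgebraic and has the same property.

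Write $\Delta$ for differences between two points. A common modulus of uniform convexity is preserved under maxima. So $\langle\Delta x,\Delta y\rangle\ge c\|\Delta x\|^{2+\alpha}$ on the graph of $\partial g_1$, and $\langle\Delta x,\Delta y\rangle\ge c\|\Delta y\|^{2+\beta}$ on the graph of $\partial g_2$.

Each point $(x,y)$ of the graph of $\partial g$ is the midpoint of points $(x_i,y_i)$ of these two graphs with $x_i+y_i=x+y$. Consequently,

$$\langle\Delta x,\Delta y\rangle=\tfrac12\langle\Delta x_1,\Delta y_1\rangle+\tfrac12\langle\Delta x_2,\Delta y_2\rangle+e^2,$$

where $e=\|\Delta x-\Delta x_1\|=\|\Delta y-\Delta y_2\|$. On bounded sets this gives

$$\langle\Delta x,\Delta y\rangle\ge c\big(\|\Delta x\|^{2+\alpha}+\|\Delta y\|^{2+\beta}\big).$$

By Cauchy-Schwarz, $\partial g$ is single-valued and $1/(1+\beta)$-Hölder on balls. Integration along segments gives the uniform convexity. ∎

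*Proof of Theorem 3.7.* The example couples a circle of fixed size to a sequence of shrinking circles, so that turning all of them together becomes arbitrarily cheap.

*Step 1: a sum of squares.* Put $\varepsilon=\min\{a,2\}/2$, $r=1+b/6$ and $m=d-2$. Then $\varepsilon\le\min\{1,a\}$ and $r(2+\varepsilon)\le2+b$. Condition (3) gives $m\ge2$ and $\varepsilon r^{m-1}\ge3$.

The parameter set consists of the points $u=(t,\varphi_0,\dots,\varphi_m)$, where $0\le t\le t_0$ and each $\varphi_i$ lies on a circle. The number $t_0\le1$ will be small, and constants do not depend on it. Let

$$s_0=1,\qquad s_i=t^{3r^{i-1}}\quad(1\le i\le m).$$

Thus $s_1=t^3$, $s_{i+1}=s_i^r$ for $i\ge1$, and $s_m^{\varepsilon/2}\le t^4$. For a second parameter $u'$, write $s_i'=s_i(t')$ and

$$\tau=t-t',\quad\Delta_i=\varphi_i'-\varphi_i\in[-\pi,\pi],\quad S_i=\sin\Delta_i,\quad V_i=1-\cos\Delta_i,\quad\rho=\max_{0\le i\le m}s_i|\Delta_i| .$$

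Define

$$K_0=\tau^2+(tS_0-\tau)^2+(S_0-s_1^2S_1)^2+\sum_{i=1}^{m-1}(s_iS_i-s_{i+1}S_{i+1})^2+\sum_{i=0}^ms_i^2V_i^2 .$$

We claim that

$$K_0\ge c(|\tau|+\rho)^{2+\varepsilon}. \tag{17}$$

Let $\ell=\sqrt{K_0}$ and $q=s_1|S_1|$. The individual squares give

$$|\tau|\le\ell,\qquad t|S_0|\le2\ell,\qquad t^4q\le3\ell,\qquad q\le s_m+m\ell,\qquad s_i|S_i|\le q+m\ell,\qquad s_iV_i\le\ell .$$

Since $|\Delta_i|\le C(|S_i|+V_i)$, we have $\rho\le C(q+\ell)$. If $q\le2m\ell$, then (17) follows. Otherwise $q\le2s_m$, so $q^{1+\varepsilon/2}\le Ct^4q\le C\ell$, and (17) follows again.

*Step 2: the Bregman distance.* Let $H=\tau^2+(tS_0-\tau)^2+2V_0$. Let $c_1=1+s_1^2$, $c_m=1$, and $c_i=2$ for $1<i<m$. Define

$$K(u',u)=H+\sum_{i=1}^ms_is_i'(c_iS_i^2+V_i^2)-2s_1s_1'S_0S_1-2\sum_{i=1}^{m-1}\pi_iS_iS_{i+1},$$

where $\pi_i=s_is_{i+1}'$ if $\alpha\le\beta$, and $\pi_i=s_i's_{i+1}$ otherwise. Replacing each $s_i'$ by $s_i$ turns $K$ into $K_0$.

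If $|\tau|\ge t/2$, then $|K-K_0|\le C\max\{t,t'\}^6\le Ct_0^4\tau^2$. If $|\tau|<t/2$, then for $i\ge1$ we have $|s_i'-s_i|\le Cs_i|\tau|/t$ and $s_i|\Delta_i|\le\min\{\rho,\pi t^3\}$. In that case

$$|K-K_0|\le C\sqrt t\,|\tau|\rho^{3/2}\le C\sqrt{t_0}\,(\tau^2+\rho^3).$$

Using $K_0\ge\tau^2$, (17) and $\varepsilon\le1$, we obtain in both cases

$$|K-K_0|\le\eta K_0,\qquad\eta=C\sqrt{t_0}. \tag{18}$$

*Step 3: the optimization problem.* The addition formulas give $K(u',u)=\langle A(u'),B(u)\rangle$, where $A$ and $B$ have $O(m)$ coordinates. Each coordinate has one of three forms:

1. a polynomial in $t,\cos\varphi_0,\sin\varphi_0$;
2. $s_i$ times a polynomial in $t$ and the sines and cosines of $\varphi_{i-1},\varphi_i$, with $1\le i\le m$;
3. $s_i$ times a polynomial in the sines and cosines of $\varphi_i,\varphi_{i+1}$, with $1\le i<m$.

The third form occurs only in $B$ if $\alpha\le\beta$, and only in $A$ otherwise. The term $2V_0$ puts $\cos\varphi_0$ and $\sin\varphi_0$ among the coordinates of $A$.

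Between $u$ and $u'$, coordinates of the first two forms change by at most $C(|\tau|+\rho)$. Those of the third form change by at most $C(|\tau|+\rho)^{1/r}$, because $s_i|\Delta_{i+1}|\le C(s_{i+1}|\Delta_{i+1}|)^{1/r}$.

Fix an integer $N\ge10+3r^{m-1}$ and set

$$x_u=(A(u),t^N),\qquad y_u=-(B(u),1),\qquad g_u=-t^N .$$

Since $K(u,u)=0$, we have $g_{u'}-g_u-\langle y_u,x_{u'}-x_u\rangle=K(u',u)$. By (17), (18), $\varepsilon\le a$ and $r(2+\varepsilon)\le2+b$, Lemma A.1 applies when $t_0$ is small. Let $g$ be the function it provides, and let $\mathcal X$ be the set of all $x_u$. This set is compact and semialgebraic, of dimension at most $m+2=d$.

*Step 4: the iterates.* A GFW step from $x_u$ leads to $x_{u'}$, where $u'$ minimizes

$$\Phi(u')=K(u',u)+t'^N-t^N .$$

Suppose $t>0$, and put $\tau_*=Nt^{N-1}/2$. Consider the trial point with

$$\tau=\tau_*,\qquad S_0=\tau_*/t,\qquad S_i=\tau_*/(t^4s_i)\quad(i\ge1),$$

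and all $|\Delta_i|<\pi/2$. It exists for small $t_0$, by the choice of $N$. At this point

$$K_0=\tau_*^2+\sum_is_i^2V_i^2\le\tau_*^2+\frac{C\tau_*^4}{t^{16}s_m^2}\le(1+Ct^2)\tau_*^2,\qquad t'^N-t^N\le-(2-Ct)\tau_*^2 .$$

Hence $\min\Phi\le-(1-C\eta)\tau_*^2$. On the other hand, (18) and the convexity of $t^N$ give, for every $u'$,

$$\Phi(u')\ge(1-\eta)\big(\tau^2+(tS_0-\tau)^2+V_0^2\big)-2\tau_*\tau .$$

Completing the square in $\tau$ shows that every minimizer satisfies

$$|\tau-\tau_*|+|tS_0-\tau_*|+V_0\le C\sqrt\eta\,\tau_* .$$

For small $t_0$ it follows that $0<t'<t$, that $\tau$ is comparable to $t^{N-1}$, and that $\Delta_0$ is positive and comparable to $\tau/t$.

Start from any parameter with $t=t_0$. The successive values $t_k$ are positive and decrease to $0$, so $\sum_k(t_k-t_{k+1})/t_k=\infty$. The increments of $\varphi_0$ are therefore positive, tend to zero, and have infinite sum. The coordinates $(\cos\varphi_0,\sin\varphi_0)$ of $x_k$ accumulate at every point of the unit circle, so $x_k$ diverges. ∎
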